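# The Cost of an Unknown Prior for Weak Detection in the Spiked Wigner Model with Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We test rank $k$ against rank $k+d$, with $d$ fixed and $k=o(N)$, in an $N\times N$ spiked Wigner model whose spikes have i.i.d. sub-Gaussian entries. The noise is a GOE matrix plus an independent Wigner matrix with bounded entries. The signal-to-noise ratio is below an explicit constant that does not depend on the rank. We find the limiting minimax error when the prior ranges over a family whose squared third moments and fourth moments fill a compact convex set with nonempty interior. This error equals the optimal error for a known prior if $k=o(\sqrt N)$ or if the noise is symmetric. When $k$ is at least of order $\sqrt N$, it is strictly larger exactly when one of two explicit skewness coefficients of the noise is nonzero. In that case no test is both universal and optimal. The results follow from a Gaussian expansion of the log likelihood ratio in the rank and in two moments of the prior.

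## 1 Introduction

In the spiked Wigner model one observes
$$Y=\sqrt{\lambda/N}\,XX^T+W. \tag{1.1}$$
The $N\times k$ matrix $X$ has i.i.d. entries drawn from a prior $P$, the noise $W$ is a symmetric matrix, and $\lambda$ is the signal-to-noise ratio (SNR). For small $\lambda$ the rank cannot be determined reliably, and weak detection asks for the smallest sum of the Type-I and Type-II errors. The known optimal errors for bounded rank are attained without knowledge of $P$. We determine how far this extends when the rank grows.

**Spiked Wigner matrix with bounded rank:** For Gaussian noise and rank one, El Alaoui, Krzakala and Jordan [8] found the error of the likelihood ratio (LR) test. Chung and Lee [6] attained it with a linear spectral statistic. Jung, Chung and Lee [11] (see also [12]) treated two fixed ranks $k_1<k_2$. For noise from the Gaussian Orthogonal Ensemble (GOE), their test has limiting error
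$$\operatorname{erfc}\Big(\frac{k_2-k_1}{4}\sqrt{-\log(1-\lambda)}\Big). \tag{1.2}$$
The test is universal, meaning that it does not use the prior. They proved it optimal for bounded priors and $\lambda<\lambda_0(k_1,k_2,P)$, and they analyzed an entrywise transformation for noise with a symmetric density.

For non-Gaussian noise and rank one, the limit of the log-LR was found in [7] and extended to more priors in [5]. A universal test that attains the optimal rank-one error was recently given in [13].

**Main problem:** For a fixed integer $d\ge1$, we consider
$$\boldsymbol H_1:\ \text{the rank is }k,\qquad \boldsymbol H_2:\ \text{the rank is }k+d. \tag{1.3}$$
The error (1.2) depends neither on the prior nor on the number of spikes common to both hypotheses. We ask how large $k=k_N$ can be before a test that does not know the prior must lose power.

**Main contributions:** We assume that the noise has a Gaussian component, that the SNR is small, and that $k=o(N)$ (Assumption 1.3). We prove the following.

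- For a known prior, the limiting optimal error depends neither on $k$ nor on the prior (Theorem 2.1).
- If $k=o(\sqrt N)$, a test that is optimal for one prior is optimal for all. This can fail at $k\asymp\sqrt N$, where we compute its error under every other prior (Theorem 2.2).
- For families of priors whose moment set is a convex body, we find the exact limiting minimax error (Theorem 2.3). When $k/\sqrt N$ has a positive or infinite limit, it exceeds the known-prior error if and only if one of two skewness coefficients of the noise is nonzero.

The lower bounds hold for all tests, with no restriction on computation.

The main mathematical result is an expansion of the log-LR between two spiked models of growing rank that differ in both rank and prior (Theorem 3.1). Such models are far from pure noise, so a second moment computation against pure noise does not apply to them directly. We instead exchange one spike at a time. We then show that the scores of these exchanges can be recovered from the data despite the other $o(N)$ spikes.

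### 1.1 Model

**Definition 1.1 (Noise).** Let $W=Z+B$, where $Z$ and $B$ are independent symmetric matrices with independent entries on and above the diagonal. The matrix $Z$ is GOE, with $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$. The entries of $B$ are centered and bounded. They have one law off the diagonal and one on it, and neither law depends on $N$. We write $g$ and $g_d$ for the densities of $W_{12}$ and $W_{11}$.

Gaussian noise is the case $B=0$. Dividing $Y$ by $(\operatorname{Var}W_{12})^{1/2}$ gives the normalization of [11].

**Definition 1.2 (Priors).** Let $\mathfrak P_\sigma$ be the set of laws with mean $0$, variance $1$ and $\mathbb E e^{tx}\le e^{\sigma^2t^2/2}$ for all real $t$. We write $m_r(P)$ for the $r$-th moment and set
$$\mathbf m(P)=(m_3(P)^2,\ m_4(P)),\qquad (\Delta_3,\Delta_4)=\mathbf m(Q)-\mathbf m(P).$$
A *$P$-spike* is a matrix $S=\sqrt{\lambda/N}\,xx^T$ with $x\sim P^{\otimes N}$. The law of (1.1), which is $W$ plus $k$ independent $P$-spikes, is denoted by $\mathbb P_{k,P}$.

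**Assumption 1.3.** Throughout the paper, the noise is as in Definition 1.1, all priors lie in $\mathfrak P_\sigma$, $0<\lambda<\sigma^{-2}$, and $k=o(N)$. The SNR and the law of the noise are known.

Every bounded centered prior of unit variance lies in some $\mathfrak P_\sigma$. The Rademacher and Gaussian priors lie in $\mathfrak P_1$.

### 1.2 Other related works

For $k\asymp N$, the dependence of the mutual information and the denoising error on the prior is studied in [3, 15]. Those questions concern the leading order of the free energy, while (1.3) is decided by terms of order one. Total variation limits for non-Gaussian Gram matrices at much larger $k$ were proved in [4].

We use several known ideas. Expanding an LR in cycles goes back to [1, 10] and was applied to spiked matrices in [2]. The truncated second moment for sub-Gaussian priors is from [14], and the diagram formula for Appell polynomials is from [9]. Exchanging summands one at a time is Lindeberg's method. Efficient scores and discretized preliminary estimators are classical [16].

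### 1.3 Organization of the paper

Section 2 states the results on testing. Section 3 gives the expansion of the log-LR, and Section 4 gives the limit theorems behind it. Section 5 concludes. Appendix A contains examples, and Appendices B–D contain the remaining proofs.

## 2 Main results

Let $h_r=(-1)^rg^{(r)}/g$ and $F_{rs}=\int h_rh_s\,g$. Define $h^d_r$ and $F^d_{rs}$ from $g_d$ in the same way. Since $F_{11}\le1$ and $\sigma\ge1$, we have $\rho:=\lambda F_{11}<1$. Put
$$u=\frac{\rho}{1-\rho},\qquad p=\lambda F^d_{11}+\frac{\lambda^2F_{22}}4+\frac{\rho^2u}2 .$$
The *information matrix* $I$ is the symmetric matrix indexed by $\{0,3,4\}$ with $I_{34}=0$ and
$$
\begin{aligned}
I_{00}&=\lambda F^d_{11}+\frac{\lambda^2F_{22}}8+\sum_{\ell\ge3}\frac{\rho^\ell}{2\ell},\\
I_{03}&=\frac{\lambda^{5/2}F_{23}}{24}+\frac{\lambda^{3/2}F_{12}\,\rho u}{4},\qquad I_{04}=\frac{\lambda^{3/2}F^d_{12}}2,\\
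I_{33}&=\frac{p^2u}2+\frac{\rho^3u^2(u+3)}{12}+\frac{\lambda^2F_{22}\,\rho u+\lambda^3F_{12}^2\,u(u+2)}8+\frac{\lambda^3F_{33}}{72},\\
I_{44}&=\frac{p^2}2+\frac{\lambda^2\big(F^d_{22}-2(F^d_{11})^2\big)}4 .
\end{aligned}\tag{2.1}
$$
It is positive definite by Proposition 4.2. We call $I_{03}$ and $I_{04}$ the *skewness coefficients*. They vanish by parity if $g$ and $g_d$ are symmetric. Appendix A.2 gives noise with $I_{03}\neq0$.

### 2.1 Hypothesis testing with a known prior

The *error of a test at $P$* is the sum of its two error probabilities in (1.3) when the prior is $P$.

**Theorem 2.1.** *Under Assumption 1.3, the smallest error at $P$ converges to*
$$\mathrm{err}^*=\operatorname{erfc}\big(d\sqrt{I_{00}/8}\big).$$

*Proof.* Apply Corollary 3.2 with $Q=P$. ∎

For GOE noise, this is (1.2).

### 2.2 Hypothesis testing with a misspecified prior

**Theorem 2.2.** *Under Assumption 1.3, suppose that $k/\sqrt N\to\tau<\infty$. Fix priors $P,Q$ and let $\beta=I_{03}\Delta_3+I_{04}\Delta_4$. If the error at $P$ of a sequence of tests converges to $\mathrm{err}^*$, then its error at $Q$ converges to*
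$$\frac12\operatorname{erfc}\Big(\frac{dI_{00}-2\tau\beta}{\sqrt{8I_{00}}}\Big)+\frac12\operatorname{erfc}\Big(\frac{dI_{00}+2\tau\beta}{\sqrt{8I_{00}}}\Big). \tag{2.2}$$
*In particular, a test that is asymptotically optimal at both $P$ and $Q$ exists if and only if $\tau\beta=0$.*

*Proof.* Let $\mathcal L=\mathrm d\mathbb P_{k+d,P}/\mathrm d\mathbb P_{k,P}$. The excess error at $P$ of a test $\psi$ is
$$\mathbb E_{k,P}\big[|1-\mathcal L|\,|\psi-\mathbf 1_{\mathcal L>1}|\big].$$
By Theorem 3.1, the limit law of $\mathcal L$ has no atom. Hence $\psi-\mathbf 1\{T_0^P>dI_{00}/2\}\to0$ in $\mathbb P_{k,P}$-probability.

By Corollary 3.2, the same holds under $\mathbb P_{k,Q}$ and $\mathbb P_{k+d,Q}$. Under these laws $T^P_0$ is asymptotically normal, with variance $I_{00}$ and means $\tau\beta$ and $dI_{00}+\tau\beta$. This gives (2.2). One minus (2.2) is the Gaussian measure of an interval of fixed length, which is largest only when the interval is centered. ∎

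### 2.3 Hypothesis testing with an unknown prior

For a family $\mathfrak F\subset\mathfrak P_\sigma$, the minimax error is
$$\mathrm{err}_N(\mathfrak F)=\inf_\psi\Big[\sup_{P\in\mathfrak F}\mathbb E_{k,P}\,\psi+\sup_{Q\in\mathfrak F}\mathbb E_{k+d,Q}(1-\psi)\Big].$$
The infimum is over all tests $\psi(Y)\in[0,1]$.

**Theorem 2.3.** *Under Assumption 1.3, suppose that $k/\sqrt N\to\tau\in[0,\infty]$ and that $K=\mathbf m(\mathfrak F)$ is compact and convex with nonempty interior. Then*
$$\mathrm{err}_N(\mathfrak F)\to\operatorname{erfc}\big(\sqrt{V_\tau/8}\big),$$
*where*
$$V_\tau=\min_{\delta\in K-K}(d,\tau\delta)^TI\,(d,\tau\delta)\quad(\tau<\infty),\qquad V_\infty=d^2\Big(I_{00}-\frac{I_{03}^2}{I_{33}}-\frac{I_{04}^2}{I_{44}}\Big).$$

The proof, with the tests that attain the limit, is in Appendix D.

**Corollary 2.4.** *In Theorem 2.3, the limit equals $\mathrm{err}^*$ if $\tau=0$ or $I_{03}=I_{04}=0$. Otherwise it is strictly larger.*

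*Proof.* The case $\tau=\infty$ is immediate. For finite $\tau$, the set $K-K$ is a neighborhood of $0$. The convex function being minimized has value $d^2I_{00}$ and gradient $2d\tau(I_{03},I_{04})$ at $\delta=0$. ∎

**Remark 2.5.** Such families exist for every $\sigma>1$. The convex set $\mathfrak P_\sigma$ contains the Rademacher and Gaussian laws. By Hoeffding's lemma, it also contains a slightly asymmetric two-point law. Their points $(m_3,m_4)$ are not collinear, so $\mathbf m(\mathfrak P_\sigma)$ contains a closed disc.

## 3 LR for spiked Wigner matrices with growing rank

### 3.1 Gaussian convergence of the log-LR

**Theorem 3.1.** *Under Assumption 1.3, there are statistics $T^P=(T^P_0,T^P_3,T^P_4)$ of $Y$, one for each $N$ and $P\in\mathfrak P_\sigma$, with the following property. Let $d\ge0$ be a fixed integer, and let $P=P_N$ and $Q=Q_N$ satisfy*
$$\Big(d,\ \frac{k\Delta_3}{\sqrt N},\ \frac{k\Delta_4}{\sqrt N}\Big)\to b\in\mathbb R^3 .$$
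*Then, under $\mathbb P_{k,P}$, we have $T^P\Rightarrow\mathcal N(0,I)$ and*
$$\log\frac{\mathrm d\mathbb P_{k+d,Q}}{\mathrm d\mathbb P_{k,P}}=b\cdot T^P-\frac12b^TIb+o_{\mathbb P}(1).$$

Le Cam's first and third lemmas [16, Chapter 6] and the Neyman–Pearson lemma give the following.

**Corollary 3.2.** *In Theorem 3.1, the two sequences of laws are mutually contiguous, and $T^P\Rightarrow\mathcal N(Ib,I)$ under $\mathbb P_{k+d,Q}$. The smallest sum of errors in testing one law against the other converges to $\operatorname{erfc}(\sqrt{b^TIb/8})$.*

### 3.2 Sketch of the proof of Theorem 3.1

The LR of one spike expands over multigraphs. A graph with $v$ vertices and $e$ edges has weight $N^{-(e-v)/2}$. Cycles have weight one and do not depend on the prior. The prior first appears in graphs with $e=v+1$, through $m_3^2$ and $m_4$. Exchanging the priors of $k$ spikes therefore has an effect of order $k/\sqrt N$.

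For Gaussian noise, different multigraphs give orthogonal statistics. For skewed noise, a cycle is correlated with the same cycle with one edge repeated. This produces $I_{03}$ and $I_{04}$, so a change of prior can imitate part of a change of rank. Appendix B gives the full proof.

## 4 Central Limit Theorems for Graph Statistics

A multigraph on $\{1,\dots,N\}$ is a multi-index $\alpha=(\alpha_{ij})_{i\le j}$. Its *support* is the set of pairs with $\alpha_{ij}>0$, and a loop adds two to the degree of its vertex. Let $G$ be an unlabeled multigraph without isolated vertices, with $v(G)$ vertices and $e(G)$ edges. We write $\alpha\cong G$ if $\alpha$ is a copy of $G$.

Let $(\omega_{ij})_{i\le j}$ be independent random elements, with one fixed law off the diagonal and one on it. Let $f=(f_r)_{r\ge1}$ be centered functions of $\omega_{ij}$ with all moments finite. A separate family may be used on the diagonal. Set
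$$\Phi_G[f]=N^{-v(G)/2}\sum_{\alpha\cong G}\ \prod_{\alpha_{ij}>0}\frac{f_{\alpha_{ij}}(\omega_{ij})}{\alpha_{ij}!}.$$

**Theorem 4.1.** *Any finite collection of the variables $\Phi_G[f]$, with connected $G$ and possibly different $f$, converges with all moments to a centered Gaussian vector. If $G$ consists of $n_i$ copies of distinct connected graphs $G_i$, then*
$$\Phi_G[f]-\Big(\prod_i n_i!\Big)^{-1}{:}\prod_i\Phi_{G_i}[f]^{n_i}{:}\ \to0\quad\text{in }L^2,$$
*where the Wick product is formed with the limiting covariances.*

We use three classes of connected multigraphs:

- $\mathcal G_0$ consists of the cycles, including the loop and the double edge.
- $\mathcal G_3$ consists of those with two vertices of degree 3 and all others of degree 2.
- $\mathcal G_4$ consists of those with one vertex of degree 4 and all others of degree 2.

With $\omega=W$, and with $h^d$ on the diagonal, define
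$$\Psi^D_i=\sum_{G\in\mathcal G_i,\ e(G)\le D}\lambda^{e(G)/2}\,\Phi_G[h],\qquad i\in\{0,3,4\}.$$

**Proposition 4.2.** *We have $\lim_{D}\lim_N\operatorname{Cov}(\Psi^D)=I$, and $I$ is positive definite.*

The vector $\Psi^D$ is a function of the unobserved noise. We recover it from $Y$ with Appell polynomials. For a random symmetric matrix $V$, these are defined by the formal series
$$\sum_\alpha A^V_\alpha(y)\frac{t^\alpha}{\alpha!}=\frac{e^{t\cdot y}}{\mathbb Ee^{t\cdot V}},\qquad t\cdot y=\sum_{i\le j}t_{ij}y_{ij}.$$
We put $A^V_G=N^{-v(G)/2}\sum_{\alpha\cong G}A^V_\alpha/\alpha!$.

**Theorem 4.3.** *Let $V$ be $W$ plus $n\le N$ independent spikes, with possibly different priors in $\mathfrak P_\sigma$. Then*
$$\mathbb E\big|A^V_G(V)-A^W_G(W)\big|^2\le C_G\,n/N,$$
*where $C_G$ does not depend on $n$, $N$ or the priors.*

**Corollary 4.4.** *For fixed $D$, we have $\Psi^D-\mathbb E_{k,P}[\Psi^D\mid Y]\to0$ in $L^2$, uniformly in $P\in\mathfrak P_\sigma$.*

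**Lemma 4.5.** *Let $V$ be as in Theorem 4.3, and let $c_G=\lambda^{e(G)/2}N^{-v(G)}\sum_{\alpha\cong G}1/\alpha!$.*

1. *If $G\in\mathcal G_0$, adding a spike to $V$ subtracts the constant $c_G$ from the polynomial $A^V_G$.*
2. *If $G\in\mathcal G_i$ with $i\in\{3,4\}$, replacing a $P$-spike by a $Q$-spike subtracts the constant $c_G\Delta_i/\sqrt N$.*

These results are proved in Appendix C.

## 5 Conclusion and Future Works

Under Assumption 1.3, the rank test can be both universal and optimal for $k=o(\sqrt N)$. For larger sublinear ranks this holds, in the minimax sense of Theorem 2.3, exactly when the two skewness coefficients vanish.

We used the Gaussian component of the noise and the condition $\lambda\sigma^2<1$ to control the LR of one spike. We have not treated general smooth noise, SNR up to the detection threshold, or $k\asymp N$.

## A Examples

### A.1 Gaussian noise

If $B=0$, then $F_{rs}=r!\,\delta_{rs}$ and $F^d_{rs}=2^{-r}r!\,\delta_{rs}$. Hence
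$$I=\operatorname{diag}\Big(-\frac12\log(1-\lambda),\ \frac{5\lambda^3}{24(1-\lambda)^3},\ \frac{\lambda^2}{8(1-\lambda)^2}\Big).$$
An unknown prior therefore costs nothing in the rank test, although the prior does become visible in the data. Take $d=0$, $k/\sqrt N\to\tau<\infty$ and any $\lambda<1$. By Corollary 3.2, the optimal error for testing the Rademacher prior against the Gaussian prior converges to
$$\operatorname{erfc}\Big(\frac{\tau\lambda}{4(1-\lambda)}\Big).$$

### A.2 Skewed noise

Let $B_{12}$ have the law of $\varepsilon\xi$, where $\xi$ is bounded and centered with $\mathbb E\xi^3\ne0$. Let $\varphi$ be the standard normal density and $\mathrm{He}_n$ the Hermite polynomials. Then
$$(-1)^rg^{(r)}=\varphi\sum_n\frac{\varepsilon^n\,\mathbb E\xi^n}{n!}\mathrm{He}_{r+n}.$$
The ratio $g(y)/\varphi(y)$ lies between $e^{-C(1+|y|)}$ and $e^{C(1+|y|)}$, so $F_{rs}$ is smooth in $\varepsilon$. Expanding, for $(r,s)=(1,2)$ or $(2,3)$ we obtain
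$$F_{rs}=-\frac{\varepsilon^3\,\mathbb E\xi^3}6\int\mathrm{He}_r\mathrm{He}_s\mathrm{He}_3\,\varphi+O(\varepsilon^4).$$
The two integrals equal $6$ and $36$. Thus
$$I_{03}=-\frac{\lambda^{5/2}\,\mathbb E\xi^3}{4(1-\lambda)}\,\varepsilon^3+O(\varepsilon^4),$$
which is nonzero for small $\varepsilon>0$. The loss in Corollary 2.4 therefore occurs arbitrarily close to Gaussian noise, whatever the law of the diagonal of $B$.

## B Analysis of the log likelihood ratio

A tilde marks an object of the model with $B=0$. Thus $\tilde h_r$ is a Hermite polynomial, and $\tilde\Phi_G=\Phi_G[\tilde h]$ and $\tilde\Psi^D$ are polynomials in $Z$. The $\tilde\Phi_G$ are mutually orthogonal. Constants and $o(1)$ terms are uniform over priors in $\mathfrak P_\sigma$. We put $\Delta=|\Delta_3|+|\Delta_4|$.

We will use the following fact repeatedly.

**(F)** *Let $\Lambda_N\ge0$ be uniformly integrable, and let $U_N\ge0$ be $\mathcal F_N$-measurable. If $\Lambda_N-U_N\to0$ in probability, then $\mathbb E[\Lambda_N\mid\mathcal F_N]-U_N\to0$ in probability.*

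To see this, note that $U_N$ is tight and that $\|\Lambda_N-U_N\wedge M\|_1\le\mathbb E(\Lambda_N-M)_++o(1)$. Conditional expectation contracts $L^1$, and we let $M\to\infty$.

### B.1 One spike in Gaussian noise

Let $\ell_x$ be the density of $Z+\sqrt{\lambda/N}\,xx^T$ with respect to the law of $Z$, and let $L_P=\int\ell_x\,\mathrm dP^{\otimes N}$. Choose $\lambda'>\lambda$ and $\eta>0$ with $\lambda'\sigma^2(1+\eta)<1$. Let $L_P^\circ$ be the same integral restricted to
$$\mathcal A=\{x:\ \|x\|^2\le(1+\eta)N\}.$$

Bernstein's inequality gives $P^{\otimes N}(\mathcal A^c)\le e^{-cN}$. Let $R$ be a polynomial of degree at most $D$ in $Z$ and at most $N$ other spikes, with coefficients polynomially bounded in $N$. By a change of measure and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(L_P-L_P^\circ)|R|\big]\le N^{C_D}e^{-cN/2}. \tag{B.1}$$

Let $\Pi_D$ be the orthogonal projection onto polynomials in $Z$ of degree at most $D$, and let $\gamma=\sqrt{\lambda/\lambda'}<1$.

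**Lemma B.1.** *We have $\|L^\circ_P\|_2\le C$ and $\|L^\circ_Q-L^\circ_P\|_2\le C(\Delta N^{-1/2}+N^{-1})$. After applying $1-\Pi_D$, both bounds gain a factor $\gamma^D$.*

*Proof.* Let $\zeta$ be standard normal and $t=\zeta\sqrt{\lambda/N}$. Then
$$\mathbb E\,\ell_x\ell_{x'}=e^{\lambda(x\cdot x')^2/2N}=\mathbb E_\zeta e^{t\,x\cdot x'}.$$
For $x'\in\mathcal A$, the integral of $e^{t\,x\cdot x'}$ over $x$ under either prior is at most $e^{\lambda\sigma^2(1+\eta)\zeta^2/2}$. This proves the first bound.

With $\nu=Q^{\otimes N}-P^{\otimes N}$, we have
$$\|L^\circ_Q-L^\circ_P\|_2^2=\mathbb E_\zeta\iint_{\mathcal A\times\mathcal A}e^{t\,x\cdot x'}\,\mathrm d\nu\,\mathrm d\nu .$$
By the preceding estimate, the range $|\zeta|>\log N$ contributes $O(N^{-10})$. On $|\zeta|\le\log N$, the mean of $e^{2t\,x\cdot x'}$ is at most $e^{C\log^2N}$. By Cauchy–Schwarz, we may remove the restriction to $\mathcal A\times\mathcal A$ there at an exponentially small cost.

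Since $\zeta$ is symmetric, only the even part in $t$ remains. It equals
$$\sum_{r\in\mathbb Z_{\ge0}^N,\ |r|\text{ even}}\frac{t^{|r|}}{r!}\Big(\prod_im_{r_i}(Q)-\prod_im_{r_i}(P)\Big)^2 .$$
Terms with some $r_i=1$ vanish. For the others, $s(r)=\sum_i(r_i-2)_+$ is even. Terms with $s(r)=0$ also vanish. Terms with $s(r)=2$ contain one 4 or two 3's, and they contribute at most
$$(Nt^4\Delta_4^2+N^2t^6\Delta_3^2)\,e^{Nt^2/2}.$$

For the remaining terms, use $\mathbf 1_{s(r)\ge4}\le z^{s(r)-4}$ with $z\ge1$. Sub-Gaussianity gives $m_j^2/j!\le C_0^j$, so these terms contribute at most
$$4z^{-4}\Big(1+\frac{t^2}2+\sum_{j\ge3}C_0^jz^{j-2}|t|^j\Big)^N .$$
Take $z^{-1}=2C_0|t|(1+Nt^2)$, which is at most $1$ for large $N$. The sum over $j$ is then $O(1/N)$, and the contribution is at most $Ct^4(1+Nt^2)^4e^{Nt^2/2}$. Since $\lambda<1$, integrating over $\zeta$ gives the second bound.

Both bounds also hold at SNR $\lambda'$. The Hermite component of degree $n$ is proportional to $\lambda^{n/2}$, which gives the factor $\gamma^D$. ∎

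**Lemma B.2.** *There are $\epsilon_D\to0$ such that, for each fixed $D$,*
$$\mathbb E\big[|L_P-e^{\tilde\Psi^D_0-\tilde I_{00}/2}|\wedge1\big]\le\epsilon_D+o(1), \tag{B.2}$$
$$\Big\|L_Q-L_P-\frac{\Delta_3\tilde\Psi^D_3+\Delta_4\tilde\Psi^D_4}{\sqrt N}L_P\Big\|_1\le(\epsilon_D+o(1))\frac{\Delta}{\sqrt N}+\frac{C_D}N. \tag{B.3}$$

*Proof.* Up to an exponentially small error, the Hermite expansion of $\ell_x$ gives
$$\Pi_DL^\circ_P=\sum_{e(G)\le D}\lambda^{e(G)/2}N^{-(e(G)-v(G))/2}\Big(\prod_{a\in G}m_{\deg a}(P)\Big)\tilde\Phi_G .$$
Graphs with a vertex of degree one do not contribute. Among the other graphs:

- those with $e=v$ are disjoint unions of cycles;
- those with $e=v+1$ consist of cycles and exactly one component from $\mathcal G_3\cup\mathcal G_4$;
- all the rest contribute $O_D(1/N)$ in $L^2$.

Let $E_j$ be the sum of $\lambda^{e(G)/2}\tilde\Phi_G$ over unions of cycles with at most $j$ edges, including the empty graph. By Lemma B.1,
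$$\|L^\circ_P-E_D\|_2\le C\gamma^D+o(1). \tag{B.4}$$
By Theorem 4.1, $E_j$ converges to a variable $\mathcal E_j$. This variable is the part with at most $j$ edges of the Wick expansion of $e^{\psi_0-\tilde I_{00}/2}$, where $\psi_0$ is the Gaussian limit of $\tilde\Psi^D_0$ as $N\to\infty$ and then $D\to\infty$. As $j\to\infty$, $\mathcal E_j$ converges to that exponential in $L^2$. This proves (B.2).

By Theorem 4.1 and orthogonality, the graphs with $e=v+1$ contribute
$$\sum_{i=3,4}\Delta_i\sum_{G\in\mathcal G_i,\ e(G)\le D}\lambda^{e(G)/2}\,\tilde\Phi_G\,E_{D-e(G)}+o(\Delta)$$
to $\sqrt N\,\Pi_D(L^\circ_Q-L^\circ_P)$. Replace $E_{D-e(G)}$ by $E_D$ in an inner sum. The change has limiting squared norm
$$\sum_G\lambda^{e(G)}\big(\lim_N\operatorname{Var}\tilde\Phi_G\big)\,\|\mathcal E_D-\mathcal E_{D-e(G)}\|_2^2 ,$$
which tends to $0$ as $D\to\infty$ by dominated convergence.

Next replace $E_D$ by $L_P$, using (B.4), Cauchy–Schwarz and (B.1). Lemma B.1 controls the degrees above $D$, and (B.3) follows. ∎

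From now on $D=D_N\to\infty$, and we drop it from the notation. By a diagonal argument, we let it grow so slowly that the following hold:

- the $o(1)$ terms above vanish, and $C_D(k+1)/N\to0$;
- the right side of (B.1) is $O(N^{-10})$;
- the errors from Theorem 4.3 and Corollary 4.4 vanish;
- the Gaussian limits below, which follow for fixed $D$ from Theorem 4.1, remain valid.

This choice does not depend on the priors.

### B.2 Proof of Theorem 3.1 for Gaussian noise

Let $V_j$ be $Z$ plus $j$ $Q$-spikes and $k-j$ $P$-spikes. If $G$ has $l(G)$ loops, then $\tilde\Phi_G=2^{-l(G)}A^Z_G(Z)$. Define the polynomials
$$\tilde T_i=\sum_{G\in\mathcal G_i,\ e(G)\le D}\lambda^{e(G)/2}\,2^{-l(G)}A^{V_0}_G .$$
By Theorem 4.3, $\tilde T(V_0)-\tilde\Psi(Z)\to0$ in $L^2$. Hence $\tilde T\Rightarrow\mathcal N(0,\tilde I)$ under $\tilde{\mathbb P}_{k,P}$. The constants of Lemma 4.5, summed with the same weights, are
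$$\kappa_i:=\sum_G\lambda^{e(G)/2}\,2^{-l(G)}c_G=\operatorname{Var}\tilde\Psi_i\to\tilde I_{ii}.$$

**Changing the rank.** Let $n-k\ge0$ be fixed, let $R\in\{P,Q\}$, and let $V$ be $Z$ plus $n$ $R$-spikes. The LR of $\tilde{\mathbb P}_{n+1,R}$ to $\tilde{\mathbb P}_{n,R}$ is $\mathbb E[L_R(Z)\mid V]$. Theorem 4.3 and Lemma 4.5 give
$$\tilde\Psi_0(Z)=\tilde T_0(V)-(n-k)\kappa_0+o_{\mathbb P}(1).$$
The variables $L_R$ are uniformly integrable, by Lemma B.1 and (B.1). Thus (B.2) and (F) yield
$$\log\frac{\mathrm d\tilde{\mathbb P}_{n+1,R}}{\mathrm d\tilde{\mathbb P}_{n,R}}=\tilde T_0-\Big(n-k+\frac12\Big)\tilde I_{00}+o_{\mathbb P}(1). \tag{B.5}$$
Under $\tilde{\mathbb P}_{n,R}$, the right side converges to $\mathcal N(-\tilde I_{00}/2,\tilde I_{00})$. The two laws are therefore mutually contiguous.

**Changing the prior.** Now put $n=k+1$. Let $\mathsf P_j$ be the law of $Z$ plus $j$ $Q$-spikes and $n-j$ $P$-spikes, with expectation $\mathsf E_j$. For $0\le j\le k$,
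$$\mathsf E_jf=\mathbb E[L_P(Z)f(V_j)],\qquad \mathsf E_{j+1}f=\mathbb E[L_Q(Z)f(V_j)].$$
By Lemma B.1, consecutive laws are at total variation distance $O(\Delta N^{-1/2}+N^{-1})$. If $b_3=b_4=0$, the distance between $\mathsf P_0$ and $\mathsf P_n$ therefore tends to $0$, and (B.7) below holds.

Otherwise $n\to\infty$. Set
$$U=\frac n{\sqrt N}\sum_{i=3,4}\Delta_i\tilde T_i,\qquad q=\frac{n^2}N\sum_{i=3,4}\Delta_i^2\kappa_i,\qquad t_j=\frac jn .$$
By Theorem 4.3 and Lemma 4.5, uniformly in $j$,
$$U(V_j)-t_jq-\frac n{\sqrt N}\sum_{i=3,4}\Delta_i\tilde\Psi_i(Z)\to0\quad\text{in }L^2.$$
Insert this in (B.3), using $\|L_P^\circ\|_2\le C$ and (B.1). Uniformly in $j$ and in bounded $f$, we get
$$\mathsf E_{j+1}f-\mathsf E_jf=\frac1n\,\mathsf E_j[(U-t_jq)f]+o(1/n)\|f\|_\infty. \tag{B.6}$$

Fix $M$. Let $\chi$ be uniformly bounded and supported on $\{|U|\le M\}$, and put $f_j=\chi\,e^{-t_jU+t_j^2q/2}$. Then
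$$f_{j+1}-f_j=-n^{-1}(U-t_jq)f_j+O(n^{-2}).$$
Consecutive laws are at distance $O(1/n)$, so (B.6) gives $\mathsf E_{j+1}f_{j+1}-\mathsf E_jf_j=o(1/n)$. Summing over $j$, we find that uniformly in $\chi$,
$$\mathsf E_n[\chi\,e^{-U+q/2}]-\mathsf E_0\chi\to0 .$$
By contiguity, $U$ is tight under $\mathsf P_0=\tilde{\mathbb P}_{k+1,P}$. Since $M$ is arbitrary,
$$\log\frac{\mathrm d\tilde{\mathbb P}_{k+1,Q}}{\mathrm d\tilde{\mathbb P}_{k+1,P}}=\sum_{i=3,4}\Big(b_i\tilde T_i-\frac12b_i^2\tilde I_{ii}\Big)+o_{\mathbb P}(1). \tag{B.7}$$
The matrix $\tilde I$ is diagonal. By (B.5) and Le Cam's third lemma, $(\tilde T_3,\tilde T_4)$ keeps its centered Gaussian limit under $\mathsf P_0$. The two laws in (B.7) are thus mutually contiguous as well.

**Combining the steps.** Move along
$$(k,P)\to(k+1,P)\to(k+1,Q)\to(k+d,Q),$$
where the last move is a backward step if $d=0$. By contiguity, all the expansions hold under $\tilde{\mathbb P}_{k,P}$. Adding them gives
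$$\tilde{\mathcal L}:=\frac{\mathrm d\tilde{\mathbb P}_{k+d,Q}}{\mathrm d\tilde{\mathbb P}_{k,P}}(V_0)=\exp\Big(b\cdot\tilde\Psi(Z)-\frac12b^T\tilde Ib+o_{\mathbb P}(1)\Big). \tag{B.8}$$
Both $\tilde{\mathcal L}$ and its limit have mean one, so $\tilde{\mathcal L}$ is uniformly integrable.

### B.3 Extension to non-Gaussian noise

Under $\mathbb P_{k,P}$ we have $Y=V_0+B$, so the LR in Theorem 3.1 is $\mathbb E[\tilde{\mathcal L}\mid Y]$. Differentiating the convolutions that define $g$ and $g_d$ gives $\mathbb E[\tilde h_r(Z_{ij})\mid W_{ij}]=h_r(W_{ij})$. Hence $\mathbb E[\tilde\Psi(Z)\mid W]=\Psi$.

Let $Z'$ be a conditionally independent copy of $Z$ given $W$. Apply Theorem 4.1 with $\omega_{ij}=(Z_{ij},Z'_{ij},W_{ij})$. The three vectors
$$\Psi,\qquad\tilde\Psi(Z)-\Psi,\qquad\tilde\Psi(Z')-\Psi$$
are uncorrelated. They therefore converge to independent Gaussians, with covariances $I$, $\tilde I-I$ and $\tilde I-I$.

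For a bounded continuous $\chi$, let $\bar\chi$ be its convolution with $\mathcal N(0,b^T(\tilde I-I)b)$. Then
$$\mathbb E\Big(\mathbb E[\chi(b\cdot\tilde\Psi(Z))\mid W]-\bar\chi(b\cdot\Psi)\Big)^2=\mathbb E\prod_{Z^*\in\{Z,Z'\}}\Big(\chi(b\cdot\tilde\Psi(Z^*))-\bar\chi(b\cdot\Psi)\Big)\to0 .$$
Take $\chi(y)=M\wedge e^{y-b^T\tilde Ib/2}$ and let $M\to\infty$. The matrix $X$ is independent of $(Z,B)$, so (B.8) and uniform integrability give
$$\mathbb E[\tilde{\mathcal L}\mid W,X]=e^{b\cdot\Psi-b^TIb/2}+o_{\mathbb P}(1).$$

Define $T^P=\mathbb E_{k,P}[\Psi\mid Y]$. By Corollary 4.4, $T^P-\Psi\to0$ in $L^2$, so $T^P\Rightarrow\mathcal N(0,I)$. Since $Y$ is a function of $(W,X)$, a last application of (F) proves Theorem 3.1. ∎

## C Proofs of the results in Section 4

**Proof of Theorem 4.1.** Write each $\Phi_G$ as a sum over vertex-disjoint copies of its components, divided by $\prod n_i!$. Up to these factors, a mixed moment is $N^{-v/2}$ times a sum of bounded terms over tuples $(\alpha_1,\dots,\alpha_n)$ of connected multigraphs. Here $v$ is the sum of their vertex numbers.

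A term vanishes unless every pair in one support also lies in another. Every vertex must then belong to at least two of the $\alpha_i$. There are $O(N^{(v-1)/2})$ such tuples in which some vertex belongs to three, so these are negligible.

In the remaining tuples, two graphs that share a vertex have the same support pairs at that vertex. By connectedness they have the same support, and they meet no other graph.

The moment thus converges to a sum over pairings of products of limiting covariances, in which two components of the same factor are never paired. This is the moment formula for Wick products of Gaussian variables. The first assertion follows, and the second follows by expanding the square. ∎

**Proof of Proposition 4.2.** Each $h_r$ is a conditional expectation of a Hermite polynomial, so it is centered and has all moments. Terms with different supports are orthogonal. A support graph $H$ has $(1+o(1))N^{v(H)}/|\mathrm{Aut}\,H|$ copies. We list the supports that occur.

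*Supports in $\mathcal G_0$.* These are a loop, an edge, or a cycle of length $\ell\ge3$. They give the three terms of $I_{00}$.

*Supports shared with $\mathcal G_0$.* There are three cases.

- The loop also supports the double loop. This gives $I_{04}$ and adds $\lambda^2F^d_{22}/4$ to $I_{44}$.
- The edge also supports the triple edge. This adds $\lambda^{5/2}F_{23}/24$ to $I_{03}$ and $\lambda^3F_{33}/72$ to $I_{33}$.
- The $\ell$-cycle also supports $\ell$ multigraphs with one edge doubled. These add $\lambda^{3/2}F_{12}\rho^{\ell-1}/4$ to $I_{03}$, and they add the following to $I_{33}$:
$$\tfrac18\big(\lambda^2F_{22}\,\rho^{\ell-1}+(\ell-1)\lambda^3F_{12}^2\,\rho^{\ell-2}\big).$$

*Other supports.* Each of these carries exactly one multigraph from $\mathcal G_3\cup\mathcal G_4$. In particular, $I_{34}=0$. Paths have total weight $u$, and cycles rooted at a vertex have total weight $p$. The contributions are as follows.

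- Two cycles at one vertex, excluding the double loop, add $(p^2-\lambda^2(F^d_{11})^2)/2$ to $I_{44}$.
- Two cycles joined by a path add $p^2u/2$ to $I_{33}$.
- Three paths between two vertices, at most one of length one, add $((\rho u)^3+3\rho(\rho u)^2)/12$ to $I_{33}$.

Summing gives (2.1). If $c^TIc=0$, the supports in the last group force $c_3=c_4=0$, and then $c_0=0$. ∎

**Proof of Theorem 4.3.** The generating function gives $\mathbb E[A^V_\alpha(V)\mid W]=A^W_\alpha(W)$. The quantity to bound is therefore $\mathbb EA^V_G(V)^2-\mathbb EA^W_G(W)^2$.

Let $\mathcal K$ be the cumulant generating function of $V$. The numbers $\mathbb E[A^V_\alpha(V)A^V_{\alpha'}(V)]$ have generating function $\exp(\mathcal K(t+t')-\mathcal K(t)-\mathcal K(t'))$. Each is thus a sum of products of joint cumulants. The sum runs over partitions of the edges of $\alpha$ and $\alpha'$ into blocks that contain edges of both.

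Split each cumulant into its noise part and its spike part, and label the blocks accordingly. The terms with only noise blocks make up $\mathbb EA^W_G(W)^2$.

Consider a nonzero term with $c\ge1$ spike blocks. Suppose $\alpha$ and $\alpha'$ share $s$ vertices, and write $v=v(G)$. A noise block involves a single pair, so it touches only shared vertices. A spike block must be connected, since the coordinates of a spike are independent. It has no vertex of degree one, since they are centered.

Suppose a spike block has $a$ edges from $\alpha$ and touches $a'$ unshared vertices of $\alpha$. Each of these vertices has degree at least two within the $a$ edges. By connectedness, the $a$ edges also touch a shared vertex. Hence $2a\ge2a'+1$, and so $a\ge a'+1$.

Every unshared vertex lies in some spike block. The spike blocks therefore contain at least $v-s+c$ edges of $\alpha$, and likewise of $\alpha'$. Each such edge carries a factor $N^{-1/2}$, and each spike block carries a sum over $n$ spikes. The term is thus $O(n^cN^{-(v-s+c)})$.

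There are $O(N^{2v-s})$ such pairs $(\alpha,\alpha')$, and the normalization is $N^{-v}$. The total is $O((n/N)^c)$, which is $O(n/N)$. ∎

**Proof of Corollary 4.4.** The densities $g$ and $g_d$ have Gaussian tails, so polynomials are dense in their $L^2$ spaces. Different supports give orthogonal terms. Hence we can approximate $\Phi_G[h]$ in $L^2$, uniformly in $N$, by $\Phi_G[f]$ with centered polynomials $f_r$.

A centered polynomial in $W_{ij}$ is a combination of its Appell polynomials of positive degree. So $\Phi_G[f]$ is a fixed finite combination of statistics $A^W_{G'}(W)$. By Theorem 4.3, each of these is within $o(1)$ of a function of $Y$ in $L^2$. The conditional expectation is the best such approximation. ∎

**Proof of Lemma 4.5.** Suppose two random matrices $S,S'$ have the same moments at all proper submultigraphs of $\alpha$. Their cumulants then agree there too, and their cumulants at $\alpha$ differ by $\mathbb ES'^\alpha-\mathbb ES^\alpha$. By the generating function, replacing the summand $S$ of $V$ by $S'$ subtracts this number from $A^V_\alpha$.

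Every nonempty proper submultigraph of a cycle has a vertex of degree one. So for part 1 we take $S=0$ and let $S'$ be a spike, for which $\mathbb ES'^\alpha=(\lambda/N)^{e(G)/2}$.

For part 2, consider a submultigraph of $\alpha$ with no vertex of degree one. If it has a vertex of degree at least three, parity forces each of its vertices to have its full degree in $\alpha$. It then equals $\alpha$. Thus every proper submultigraph either has a vertex of degree one or has all degrees equal to two, and its moment does not depend on the prior. At $\alpha$ itself the moments differ by $(\lambda/N)^{e(G)/2}\Delta_i$, and $e(G)=v(G)+1$. ∎

## D Proof of Theorem 2.3

For the upper bounds, it suffices to bound each error probability along an arbitrary sequence of priors in $\mathfrak F$. We may pass to subsequences along which $\mathbf m$ converges.

### D.1 The case $\tau<\infty$

Let $P,Q\in\mathfrak F$ attain the minimum that defines $V_\tau$, and put $b=(d,\tau(\mathbf m(Q)-\mathbf m(P)))$. Corollary 3.2 for this pair gives the lower bound.

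For the upper bound, accept $\boldsymbol H_2$ when $b\cdot T^P>V_\tau/2$. Along priors with $\mathbf m\to z\in K$, this statistic is asymptotically normal with variance $V_\tau$. Its means under $\boldsymbol H_1$ and $\boldsymbol H_2$ are
$$b^TI\big(0,\tau(z-\mathbf m(P))\big)\le0,\qquad V_\tau+b^TI\big(0,\tau(z-\mathbf m(Q))\big)\ge V_\tau .$$
The inequalities are the first-order conditions for a minimum over the convex set $K\times K$. Each error probability is therefore asymptotically at most $\frac12\operatorname{erfc}(\sqrt{V_\tau/8})$.

### D.2 The case $\tau=\infty$

Set
$$\eta_N=\frac{\sqrt N}k\to0,\qquad w=\Big(1,-\frac{I_{03}}{I_{33}},-\frac{I_{04}}{I_{44}}\Big),\qquad J=\frac{V_\infty}{d^2}.$$
Then $Iw=(J,0,0)$ and $w^TIw=J$.

For the lower bound, take $P$ with $\mathbf m(P)$ in the interior of $K$. For large $N$ there is $Q_N\in\mathfrak F$ with $\mathbf m(Q_N)=\mathbf m(P)+d\,\eta_N(w_3,w_4)$. Corollary 3.2 applies with $b=dw$, and $b^TIb=V_\infty$.

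For the upper bound we first estimate $\mathbf m$. Fix $P_0\in\mathfrak F$, and let $V$ have law $\mathbb P_{k,P_0}$. Let $G_3$ be the triple edge and $G_4$ the double loop. Put
$$\hat{\mathbf m}=\mathbf m(P_0)+\eta_N\big(A^V_{G_3}(Y)/c_{G_3},\ A^V_{G_4}(Y)/c_{G_4}\big).$$
By Lemma 4.5 and Theorem 4.3, under $\mathbb P_{k,P}$ this estimator has mean $\mathbf m(P)$ and variance $O(\eta_N^2)$. Choose a maximal $\eta_N$-separated subset of $K$, and one prior in $\mathfrak F$ for each of its points.

> **Algorithm 1 (Hypothesis test with an unknown prior).**
> 1. Let $\hat P$ be the chosen prior with $\mathbf m(\hat P)$ nearest to $\hat{\mathbf m}$.
> 2. Accept $\boldsymbol H_2$ if $w\cdot T^{\hat P}>dJ/2$. Otherwise accept $\boldsymbol H_1$.

Let $P=P_N$ be the true prior. We claim that $w\cdot T^{\hat P}-w\cdot T^P\to0$ in $\mathbb P_{k,P}$-probability.

For large $M$, with probability close to one, $\hat P$ is one of a bounded number of chosen priors $P'$ with $|\mathbf m(P')-\mathbf m(P)|\le M\eta_N$. It is therefore enough to treat a deterministic sequence $P'$ of this kind. We may assume that $(0,(\mathbf m(P')-\mathbf m(P))/\eta_N)\to b'$.

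Let $(d',Q)$ have limiting parameter $a$ relative to $P'$ in Theorem 3.1. Expand its log-LR against $\mathbb P_{k,P}$ directly, and also through $\mathbb P_{k,P'}$. Comparing the two expansions gives
$$a\cdot(T^P-T^{P'}-Ib')\to0\quad\text{in probability}.$$
We may take $a=(1,0,0)$. By convexity of $K$, we may also take $d'=0$ and $\mathbf m(Q)=(1-\eta_N)\mathbf m(P')+\eta_Nz$ for any $z\in K$. Since $K$ has interior, the resulting vectors $a$ span $\mathbb R^3$. Hence
$$w\cdot(T^P-T^{P'})\to w^TIb'=0,$$
which proves the claim.

By contiguity, the claim also holds under $\mathbb P_{k+d,P}$. Thus $w\cdot T^{\hat P}$ converges to $\mathcal N(0,J)$ under $\boldsymbol H_1$ and to $\mathcal N(dJ,J)$ under $\boldsymbol H_2$. Each error probability tends to $\frac12\operatorname{erfc}(\sqrt{V_\infty/8})$, which completes the proof. ∎
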